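\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\GN}{\Gamma^{\mathcal{N}}}
\newcommand{\GM}{\Gamma^{\mathcal{M}}}
\newcommand{\mom}[1]{\langle #1\rangle}

\begin{document}

\title{An elementary derivation of the semi-definite programs for measured
relative entropies of quantum states and channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measured relative entropies describe how well two quantum states or channels
can be told apart when each copy is measured separately. Huang and Wilde showed
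that, in finite dimensions and with an energy constraint on the channel input,
they can be computed by small semi-definite programs. The programs are exact
for rational R\'enyi orders $\alpha\neq1$, and they approximate the standard
measured relative entropy whenever it is finite. That derivation rests on the
operator Jensen inequality, on operator monotonicity and convexity, and on
representation theorems for the matrix geometric mean and logarithm. We give a
short proof that uses none of these. The moments of any strategy satisfy the
constraints of the programs for a scalar reason. Conversely, a discrete maximum
principle shows that every feasible point is dominated by the moments of an
explicit strategy. This gives the variational formulas, the programs, and the
associated inputs and measurements, for states and channels at once.
\end{abstract}

\tableofcontents

\section{Introduction}

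\subsection{Background}

The relative entropy and its R\'enyi variants govern the error rates of
classical hypothesis testing. The most direct way to carry them over to quantum
states is to measure first and then optimize over the measurement. This gives
the measured relative entropy \cite{Don86,HP91} and its R\'enyi counterpart
\cite{Fuc96}. For channels one also chooses an input state, which may be
entangled with a reference system and subject to an energy bound. These
quantities describe experiments that need no joint measurement on many copies.
Their definitions are awkward for computation, however, because neither the
number of outcomes nor the size of the reference system is bounded.

Huang and Wilde \cite{HW24} showed that they can nevertheless be computed by
semi-definite programming, and this has since been applied to bosonic channel
discrimination \cite{HLSW26}. Their proof combines four ingredients. The first
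is the set of variational formulas of Berta, Fawzi, and Tomamichel
\cite{BFT17}. These rely on the operator concavity or convexity of powers and
of the logarithm and on the operator Jensen inequality, as does the later
unified treatment in \cite{FFF25}. The second is the semi-definite
representation of the weighted geometric mean \cite{Sag13,FS17}, which
\cite{FS17} obtains from operator monotonicity by a recursion with several
cases. The third is the semi-definite approximation of the logarithm by Fawzi,
Saunderson, and Parrilo \cite{FSP19}, whose error bound comes from a Chebyshev
expansion. The fourth is the passage from states to channels, through a
reduction to canonical purifications and the transformer equality for operator
connections \cite{KA80}.

\subsection{Summary of results}

We reprove the main results of \cite[Sections 3.3, 4.3, 5.2, and 6.2]{HW24}
without invoking any of these four ingredients. Consider a channel and a
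completely positive map with finite input and output dimensions $d_A$ and
$d_B$, and an energy constraint that some positive definite input satisfies.
States are the case $d_A=1$. Propositions~\ref{prop:renyi} and~\ref{prop:rel}
establish the following.
\begin{enumerate}
\item The variational formulas of \cite{HW24} hold for every R\'enyi order
$\alpha\in(0,1)\cup(1,\infty)$ and for the measured relative entropy.
\item For rational $\alpha$, the R\'enyi quantity is given by a semi-definite
program with at most $\lceil\log_2q\rceil+1$ linear matrix inequalities (LMIs)
of size $2d_Ad_B$. Here $q$ is the denominator of $\alpha/(\alpha-1)$ if
$\alpha<1/2$, and of $1-1/\alpha$ otherwise.
\item If the measured relative entropy is finite, then the Gauss--Legendre
program of \cite{HW24} computes it to additive error $\varepsilon$ with
$O(\sqrt{\ln(1/\varepsilon)})$ LMIs of size $2d_Ad_B$. The count also depends
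on the two maps, in a way that we make explicit.
\item Each feasible point yields an input state and a projective measurement
that perform at least as well as its objective value, up to $\varepsilon$ in
the case of item~3.
\end{enumerate}
The assumption on the energy constraint and the qualifications in item~3 are
not spelled out in \cite{HW24}. Remark~\ref{rem:hyp} shows that the statements
there need them too, and that the excluded cases are easily handled.

The simplification comes from closing a single cycle. We attach a positive
number to each outcome of a strategy, which makes the quantity to be optimized
linear in certain operator moments. The moments satisfy the LMIs because
numbers do. The LMIs imply the constraint in the variational formula, by an
eigenvector computation (Lemma~\ref{lem:max}). Finally, the case of equality in
that constraint is realized by the moments of a strategy. So the definition,
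the program, and the variational formula all have the same value. The operator
Jensen inequalities needed in \cite{BFT17} come out as by-products. The error
analysis for the logarithm involves only numbers, and a geometric series
suffices for it. Beyond linear algebra and calculus, we quote only the defining
properties of Gauss--Legendre quadrature.

Several devices are borrowed, and we prove what we need about each. Testers are
from \cite{CDP08,Zim08}. The scalar linearization is that of \cite{BFT17}, and
moments of a measurement appear there and in \cite[proof of Theorem~2]{FFF25}.
The construction in Lemma~\ref{lem:med} is Wang's \cite[Algorithm~1]{Wan22},
who traces it to Morenko et al. Wang also lifts it to matrices by adapting an
argument of Sagnol \cite{Sag13}, so the count $\lceil\log_2q\rceil$ is not new.
Our proof of Lemma~\ref{lem:max} is modeled on Pedersen's midpoint proof of the
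L\"owner--Heinz inequality \cite{Ped72}. The approximant of the logarithm and
its LMIs are from \cite{FSP19}. Our contribution is the proof itself, in which
one maximum principle does the work of both the operator Jensen inequality and
the representation theorem for the geometric mean.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and proves four short lemmas.
Section~\ref{sec:renyi} applies them to the measured R\'enyi relative entropy,
and Section~\ref{sec:rel} to the measured relative entropy.
Section~\ref{sec:concl} contains closing comments.

\section{Notation and Preliminaries}
\label{sec:prelim}

All Hilbert spaces are finite-dimensional. The following objects are fixed
throughout, with $R$ a copy of $A$:
\[
\begin{tabular}{cl}
$\cN$, $\cM$ & a channel and a completely positive map from $A$ to $B$\\
$H$, $E$ & a Hermitian operator on $A$ and a real energy bound\\
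$\Gamma$ & $|\Gamma\rangle\langle\Gamma|$, where
$|\Gamma\rangle\coloneqq\sum_i|i\rangle_R|i\rangle_A$\\
$\GN$, $\GM$ & the Choi operators $\cN(\Gamma)$ and $\cM(\Gamma)$ on $RB$
\end{tabular}
\]
An operator $\tau$ on $R$ is \emph{admissible} if
\begin{equation}
\tau>0,\qquad\Tr[\tau]=1,\qquad\Tr[H^T\tau]\leq E.
\label{eq:adm}
\end{equation}
The transpose refers to the basis $\{|i\rangle\}$. If this is an eigenbasis of
$H$, then $H^T=H$ and \eqref{eq:adm} reads as in \cite{HW24}. We assume
throughout that an admissible $\tau_0$ exists. We always write
$X\coloneqq\tau\otimes I_B$.

\subsection{Testers and their moments}

A \emph{strategy} consists of a state $\rho_{R'A}$ with $\Tr[H\rho_A]\leq E$,
where $R'$ is arbitrary, and a finite positive operator-valued measure (POVM)
$(\Lambda_x)_x$ on $R'B$. Its outcome weights are
\[
p_x\coloneqq\Tr[\Lambda_x\cN(\rho_{R'A})],\qquad
q_x\coloneqq\Tr[\Lambda_x\cM(\rho_{R'A})].
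\]
By a \emph{tester} we mean a finite family of operators $T_x\geq0$ on $RB$,
with labels $z_x>0$, such that $\sum_xT_x=X$ for an admissible $\tau$. Its
\emph{moments} are the operators
\[
\mom{f}\coloneqq\sum_xf(z_x)T_x,\qquad f\colon(0,\infty)\to\mathbb{R}.
\]
In particular, $\mom{1}=X$ and $\mom{z}>0$.

\begin{lemma}
\label{lem:tester}
For all functions $f,g\colon(0,\infty)\to\mathbb{R}$,
\[
\sup_{\mathrm{strategies}}\sum_x\sup_{z>0}\{f(z)p_x+g(z)q_x\}
=\sup_{\mathrm{testers}}\left\{\Tr[\mom{f}\GN]+\Tr[\mom{g}\GM]\right\}.
\]
The same holds with every supremum replaced by an infimum.
\end{lemma}

\begin{proof}
Every vector on $R'A$ equals $K|\Gamma\rangle$ for an operator $K$ from $R$ to
$R'$. Hence the input of a strategy can be written as
$\sum_jK_j\Gamma K_j^\dagger$. Put
$T_x\coloneqq\sum_jK_j^\dagger\Lambda_xK_j$ and
$\tau\coloneqq\sum_jK_j^\dagger K_j=\rho_A^T$. Then
\begin{equation}
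p_x=\Tr[T_x\GN],\qquad q_x=\Tr[T_x\GM],\qquad\sum_xT_x=\tau\otimes I_B,
\label{eq:pq}
\end{equation}
and $\tau$ satisfies \eqref{eq:adm}, except that it may be singular. Choose any
labels $z_x$, multiply each $T_x$ by $1-\eta$, and append the element
$\eta\,\tau_0\otimes I_B$ with label $1$. For $\eta\in(0,1)$ this is a tester,
and its value tends to $\sum_x[f(z_x)p_x+g(z_x)q_x]$ as $\eta\to0$.

Conversely, every tester satisfies \eqref{eq:pq} for the strategy with input
$\tau^{1/2}\Gamma\tau^{1/2}$ and POVM $(X^{-1/2}T_xX^{-1/2})_x$. For infima,
change the signs of $f$ and $g$.
\end{proof}

Moments inherit every matrix inequality that holds for numbers. If a matrix
$F(z)=[f_{ij}(z)]_{i,j}$ is positive semi-definite for all $z>0$, then
\begin{equation}
\big[\mom{f_{ij}}\big]_{i,j}=\sum_xF(z_x)\otimes T_x\geq0.
\label{eq:lift}
\end{equation}
For example, for all real $a$ and $b$,
\begin{equation}
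\begin{bmatrix}\mom{z^a}&\mom{z^{(a+b)/2}}\\
\mom{z^{(a+b)/2}}&\mom{z^b}\end{bmatrix}\geq0.
\label{eq:hankel}
\end{equation}

\subsection{Operator perspectives as moments}

For $X,\Omega>0$ and $f\colon(0,\infty)\to\mathbb{R}$, set
\[
\omega\coloneqq X^{-1/2}\Omega X^{-1/2},\qquad
P_f(X,\Omega)\coloneqq X^{1/2}f(\omega)X^{1/2}.
\]
For $f(z)=z^t$ this is the weighted geometric mean $G_t(X,\Omega)$. We need
nothing about these operators except their definition.

Let $\tau$ be admissible, and let $\omega=\sum_xz_x\Pi_x$ be the spectral
decomposition. The operators $T_x=X^{1/2}\Pi_xX^{1/2}$ with labels $z_x$ form
the \emph{spectral tester} of $(\tau,\Omega)$. Its moments are
\begin{equation}
\mom{z}=\Omega,\qquad\mom{f}=P_f(X,\Omega).
\label{eq:spectral}
\end{equation}
It is realized by the \emph{spectral strategy}, which prepares
$\tau^{1/2}\Gamma\tau^{1/2}$ and measures $(\Pi_x)_x$.

A \emph{triple} $(\tau,\Omega,\Theta)$ consists of an admissible $\tau$, an
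operator $\Omega>0$, and a Hermitian operator $\Theta$, the last two acting on
$RB$.

\begin{lemma}
\label{lem:sandwich}
Let $J(\Omega,\Theta)$ be a real function that is non-decreasing in $\Theta$,
let $f\colon(0,\infty)\to\mathbb{R}$, and let $\cF$ be a set of triples such
that
\begin{enumerate}
\item[(a)] $(\tau,\mom{z},\mom{f})\in\cF$ for every tester, and
\item[(b)] $\Theta\leq P_f(X,\Omega)$ for every triple in $\cF$.
\end{enumerate}
Then $\sup_{\cF}J=\sup_{\mathrm{testers}}J(\mom{z},\mom{f})$, and the spectral
tester of each triple in $\cF$ does at least as well as that triple. If the
inequality in (b) is reversed, the same holds for infima.
\end{lemma}

\begin{proof}
Condition (a) gives one direction. For the other, (b) allows us to replace
$\Theta$ by $P_f(X,\Omega)$ without worsening $J$. Now apply
\eqref{eq:spectral}.
\end{proof}

\subsection{Mediated sets and a maximum principle}

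A finite set $S$ with $\{0,1\}\subseteq S\subseteq[0,1]$ is \emph{mediated} if
each $s\in S\setminus\{0,1\}$ is the midpoint of two elements $a<b$ of $S$. Fix
one such pair for each $s$. The \emph{midpoint system} of $S$ is the following
set of conditions on Hermitian operators $(Z_s)_{s\in S}$:
\begin{equation}
Z_0=X,\qquad Z_1=\Omega,\qquad
\begin{bmatrix}Z_a&Z_s\\Z_s&Z_b\end{bmatrix}\geq0
\quad\text{for all }s\in S\setminus\{0,1\}.
\label{eq:mid}
\end{equation}
By \eqref{eq:hankel}, the moments $Z_s=\mom{z^s}$ of any tester solve it with
$\Omega=\mom{z}$. The next lemma is the central step. It says that the spectral
tester gives the largest solution.

\begin{lemma}[Maximum principle]
\label{lem:max}
If $X,\Omega>0$ and \eqref{eq:mid} holds, then $Z_s\leq G_s(X,\Omega)$ for all
$s\in S$.
\end{lemma}

\begin{proof}
Multiplying every $Z_s$ on both sides by $X^{-1/2}$, we may assume that $X=I$
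and $\Omega=\omega$. Let $\lambda_s$ be the largest eigenvalue of
$\omega^{-s/2}Z_s\omega^{-s/2}$. Then $Z_s\leq\lambda_s\omega^s$ and
$\lambda_0=\lambda_1=1$.

For $s\in S\setminus\{0,1\}$, choose $v\neq0$ with $Z_sv=\lambda_s\omega^sv$.
Evaluate the LMI in \eqref{eq:mid} on the vector $(\omega^{s-a}v,-v)$. Since
$2s-a=b$, this gives
\begin{align*}
0&\leq v^\dagger\omega^{s-a}Z_a\omega^{s-a}v+v^\dagger Z_bv
-2\operatorname{Re}\,v^\dagger\omega^{s-a}Z_sv\\
&\leq(\lambda_a+\lambda_b-2\lambda_s)\,v^\dagger\omega^bv .
\end{align*}
Hence $2\lambda_s\leq\lambda_a+\lambda_b$.

Now let $s$ be the largest point of $S$ at which $\lambda$ is maximal. If
$s\notin\{0,1\}$, then $\lambda_a\leq\lambda_s$ and $\lambda_b<\lambda_s$,
which contradicts the last inequality. So the maximum of $\lambda$ is $1$.
\end{proof}

\begin{lemma}[\cite{Wan22}]
\label{lem:med}
For integers $1\leq p\leq q$, the number $t=p/q$ lies in a mediated set $S$
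with $|S\setminus\{0,1\}|\leq n\coloneqq\lceil\log_2q\rceil$.
\end{lemma}

\begin{proof}
For $t=1$ take $S=\{0,1\}$. Otherwise, place three masses $q-p$, $p$, and
$2^n-q$ at the points $0$, $1$, and $t$. Their total is $2^n$ and their center
of mass is $t$. Repeat the following step $n$ times. The total is even, so
either none or two of the masses are odd. If there are odd masses $i\leq j$, at
points $a$ and $b$, replace them by a mass $2i$ at $(a+b)/2$ and a mass $j-i$
at $b$. All three masses are now even; halve them.

The center of mass never moves, so we end with a unit mass at $t$. Let $S$
consist of $0$, $1$, and the midpoints formed in the steps with $a\neq b$. Only
these steps change the normalized distribution of mass, so there is at least
one. The last of them puts positive mass on its midpoint, which must therefore
be $t$. Thus $t\in S$. It follows that every point used lies in $S$, and so $S$
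is mediated.
\end{proof}

\section{Measured R\'enyi relative entropy of states and channels}
\label{sec:renyi}

\subsection{Definition and basic properties}

\begin{definition}[Measured R\'enyi relative entropy]
For $\alpha\in(0,1)\cup(1,\infty)$, set
$D^M_{\alpha,H,E}(\cN\|\cM)\coloneqq\frac{1}{\alpha-1}\ln
Q^M_{\alpha,H,E}(\cN\|\cM)$, where
\[
Q^M_{\alpha,H,E}(\cN\|\cM)\coloneqq
\begin{cases}
\inf_{\mathrm{strategies}}\sum_xp_x^\alpha q_x^{1-\alpha}&\text{if }\alpha<1,\\[2pt]
\sup_{\mathrm{strategies}}\sum_xp_x^\alpha q_x^{1-\alpha}&\text{if }\alpha>1.
\end{cases}
\]
A term with $p_x=0$ is zero. For $\alpha>1$, a term with $p_x>0=q_x$ is
$+\infty$.
\end{definition}

For a state $\rho$ and an operator $\sigma\geq0$, the quantity
$Q^M_\alpha(\rho\|\sigma)$ is the same optimum over POVMs $(T_x)_x$, with
$p_x=\Tr[T_x\rho]$ and $q_x=\Tr[T_x\sigma]$. By \eqref{eq:pq}, this is the
special case
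\begin{equation}
d_A=1,\quad H=0,\quad E=0,\quad\GN=\rho,\quad\GM=\sigma,\quad\tau=1,\quad X=I.
\label{eq:states}
\end{equation}
States therefore need no separate treatment.

Each term in the definition is an optimum of linear functions of $(p_x,q_x)$:
\begin{equation}
p_x^\alpha q_x^{1-\alpha}=
\begin{cases}
\inf_{z>0}\{\alpha z^{1-1/\alpha}p_x+(1-\alpha)zq_x\}&\text{if }\alpha<1,\\[2pt]
\sup_{z>0}\{\alpha z^{1-1/\alpha}p_x+(1-\alpha)zq_x\}&\text{if }\alpha>1.
\end{cases}
\label{eq:legendre}
\end{equation}
Indeed, the expression in braces is convex in $z$ in the first case and concave
in the second, and it is stationary at $z=(p_x/q_x)^\alpha$. If $p_x=0$, let
$z\to0$ instead, and if $q_x=0$, let $z\to\infty$.

\subsection{Optimizing the measured R\'enyi relative entropy}

\begin{proposition}
\label{prop:renyi}
Let $\cN$ be a channel and $\cM$ a completely positive map, and suppose that an
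admissible operator exists. For $\alpha\in(0,1)\cup(1,\infty)$, put
\begin{align*}
t&\coloneqq\tfrac{\alpha}{\alpha-1},&
J&\coloneqq\alpha\Tr[\Omega\GN]+(1-\alpha)\Tr[\Theta\GM]&&\text{if }\alpha<\tfrac12,\\
t&\coloneqq1-\tfrac1\alpha,&
J&\coloneqq\alpha\Tr[\Theta\GN]+(1-\alpha)\Tr[\Omega\GM]&&\text{if }\alpha\geq\tfrac12.
\end{align*}
Then, optimizing over triples $(\tau,\Omega,\Theta)$,
\begin{equation}
Q^M_{\alpha,H,E}(\cN\|\cM)=
\begin{cases}
\inf\{J:\Theta\geq G_t(\tau\otimes I,\Omega)\}&\text{if }\alpha<1,\\[2pt]
\sup\{J:0<\Theta\leq G_t(\tau\otimes I,\Omega)\}&\text{if }\alpha>1.
\end{cases}
\label{eq:renyi-var}
\end{equation}

Suppose that $\alpha$ is rational, write $|t|=p/q$ in lowest terms, and let
$S\ni|t|$ be given by Lemma~\ref{lem:med}. The value in \eqref{eq:renyi-var} is
unchanged if the constraint on $\Theta$ is replaced by the midpoint system
\eqref{eq:mid} together with
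\begin{equation}
\begin{bmatrix}\Theta&X\\X&Z_{|t|}\end{bmatrix}\geq0\quad\text{if }\alpha<1,
\qquad\qquad\Theta=Z_t\quad\text{if }\alpha>1.
\label{eq:last}
\end{equation}
This is a semi-definite program with at most $\lceil\log_2q\rceil+1$ LMIs of
size $2d_Ad_B\times2d_Ad_B$, in addition to \eqref{eq:adm} and $\Omega>0$.

In either problem, the spectral strategy of a feasible triple has
$\sum_xp_x^\alpha q_x^{1-\alpha}\leq J$ if $\alpha<1$, and $\geq J$ if
$\alpha>1$. In particular, an optimal triple gives an optimal strategy.
\end{proposition}

\begin{proof}
We will not use that $\cN$ preserves the trace. The substitution
$(\alpha,\cN,\cM)\to(1-\alpha,\cM,\cN)$ therefore reduces the case $\alpha<1/2$
to the case $1/2<\alpha<1$. So let $\alpha\geq1/2$. Then $t\in[-1,0)$ if
$\alpha<1$, and $t\in(0,1)$ if $\alpha>1$. By \eqref{eq:legendre} and
Lemma~\ref{lem:tester}, $Q^M_{\alpha,H,E}(\cN\|\cM)$ is the optimum of
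$J(\mom{z},\mom{z^t})$ over testers. All claims thus follow from
Lemma~\ref{lem:sandwich} and \eqref{eq:legendre}, once we check (a) and (b)
with $f(z)=z^t$ for both feasible sets.

First let $t$ be rational, and let $\cF$ consist of the triples that extend to
a solution of \eqref{eq:mid} and \eqref{eq:last}. Condition (a) follows from
\eqref{eq:hankel} on taking $Z_s=\mom{z^s}$. Lemma~\ref{lem:max} gives
$Z_{|t|}\leq G_{|t|}(X,\Omega)$, which is (b) when $t>0$. When $t<0$, the LMI
in \eqref{eq:last} remains true if its lower right block is increased to
$G_{|t|}(X,\Omega)$. Its Schur complement then gives the reversed form of (b):
\[
\Theta\geq X\,G_{|t|}(X,\Omega)^{-1}X=G_t(X,\Omega).
\]

Combining (a) and (b), we find that every tester satisfies
\begin{equation}
\begin{aligned}
\mom{z^t}&\leq G_t(X,\mom{z})&&\text{for }t\in(0,1),\\
\mom{z^t}&\geq G_t(X,\mom{z})&&\text{for }t\in[-1,0).
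\end{aligned}
\label{eq:jensen}
\end{equation}
This holds for rational $t$, and hence for real $t$ by continuity. Since also
$\mom{z^t}>0$, the feasible set of \eqref{eq:renyi-var} satisfies (a). It
satisfies (b) by definition.
\end{proof}

\section{Measured relative entropy of states and channels}
\label{sec:rel}

\subsection{Definition and basic properties}

\begin{definition}[Measured relative entropy]
Set
\[
D^M_{H,E}(\cN\|\cM)\coloneqq\sup_{\mathrm{strategies}}\sum_xp_x\ln\frac{p_x}{q_x},
\]
where a term with $p_x=0$ is zero and a term with $p_x>0=q_x$ is $+\infty$. The
quantity $D^M(\rho\|\sigma)$ for states is the special case \eqref{eq:states}.
\end{definition}

For $g\colon(0,\infty)\to\mathbb{R}$ and real numbers $p,q\geq0$, define
\begin{equation}
\varphi_g(p,q)\coloneqq\sup_{z>0}\{g(z)p-zq\},\qquad
D_g\coloneqq1+\sup_{\mathrm{strategies}}\sum_x\varphi_g(p_x,q_x).
\label{eq:Dg}
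\end{equation}
For $g=\ln$ the optimal $z$ is $p/q$, understood as a limit if $pq=0$, so that
$\varphi_{\ln}(p,q)=p\ln(p/q)-p$. Since $\sum_xp_x=1$, we obtain
$D^M_{H,E}(\cN\|\cM)=D_{\ln}$.

This quantity is finite if and only if there is a $\kappa\geq1$ such that
\begin{equation}
\GN\leq\kappa\,\GM,\qquad\Tr_B[\GM]\leq\kappa I_R.
\label{eq:kappa}
\end{equation}
Indeed, \eqref{eq:kappa} and \eqref{eq:pq} imply that every strategy satisfies
\begin{equation}
p_x\leq\kappa q_x,\qquad\sum_xq_x\leq\kappa,
\label{eq:ratio}
\end{equation}
and so $D_{\ln}\leq\ln\kappa$. If there is no such $\kappa$, then some
$v\in\ker\GM$ has $v^\dagger\GN v>0$. For small $\eta>0$, the tester with
elements $\eta vv^\dagger$ and $\tau_0\otimes I-\eta vv^\dagger$ then has an
outcome with $p_x>0=q_x$.

\subsection{Optimizing the measured relative entropy}

The $m$-point Gauss--Legendre rule has nodes $c_j\in(0,1)$ and weights $w_j>0$
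such that $\sum_{j=1}^mw_jh(c_j)=\int_0^1h(c)\,dc$ for every polynomial $h$ of
degree less than $2m$ \cite[Sections 3.3 and 3.4]{Sze75}. In particular,
$\sum_jw_j=1$. With $u\coloneqq z^{2^{-k}}-1$, the logarithm and its
approximant from \cite{FSP19} are
\begin{equation}
\ln z=2^k\int_0^1\frac{u}{1+cu}\,dc,\qquad
r(z)\coloneqq2^k\sum_{j=1}^mw_j\frac{u}{1+c_ju}.
\label{eq:r}
\end{equation}

\begin{proposition}
\label{prop:rel}
Let $\cN$ be a channel and $\cM$ a completely positive map, and suppose that an
admissible operator exists. Put $J\coloneqq\Tr[\Theta\GN]-\Tr[\Omega\GM]+1$.
Then, optimizing over triples,
\begin{equation}
D^M_{H,E}(\cN\|\cM)=\sup\{J:\Theta\leq P_{\ln}(\tau\otimes I,\Omega)\}.
\label{eq:rel-var}
\end{equation}

Let $D_{m,k}$ be the supremum of $J$ over triples and Hermitian operators
$Z_s,Y_j$ subject to $Z_1=\Omega$, $\Theta=2^k\sum_jw_jY_j$, and the following
$m+k$ LMIs of size $2d_Ad_B\times2d_Ad_B$:
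\begin{align}
\begin{bmatrix}X&Z_{s/2}\\Z_{s/2}&Z_s\end{bmatrix}&\geq0
&&\text{for }s=1,\tfrac12,\ldots,2^{1-k},\label{eq:chain}\\
\begin{bmatrix}Z_{2^{-k}}-X-Y_j&-\sqrt{c_j}\,Y_j\\
-\sqrt{c_j}\,Y_j&X-c_jY_j\end{bmatrix}&\geq0
&&\text{for }j=1,\ldots,m.\label{eq:res}
\end{align}
Suppose that $D^M_{H,E}(\cN\|\cM)$ is finite, and let $\kappa\geq1$ satisfy
\eqref{eq:kappa}. For $\varepsilon\in(0,1]$, set
\begin{equation}
L\coloneqq\ln\frac{5\kappa^2}{\varepsilon},\qquad
m\coloneqq\big\lceil\sqrt{2L}\,\big\rceil,\qquad
k\coloneqq m+\lceil\log_2(2L)\rceil.
\label{eq:mk}
\end{equation}
Then $m+k=O(\sqrt L)$, which is $O(\sqrt{\ln(1/\varepsilon)})$ as
$\varepsilon\to0$ for fixed maps, and
\begin{equation}
\left|D^M_{H,E}(\cN\|\cM)-D_{m,k}\right|\leq\varepsilon.
\label{eq:err}
\end{equation}

The spectral strategy of a triple has $\sum_xp_x\ln(p_x/q_x)\geq J$ if the
triple is feasible for \eqref{eq:rel-var}. It has
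$\sum_xp_x\ln(p_x/q_x)\geq J-\varepsilon$ if the triple is feasible for
$D_{m,k}$ with the parameters \eqref{eq:mk}.
\end{proposition}

Up to the names of the variables and the order of the diagonal blocks in
\eqref{eq:chain}, $D_{m,k}$ is the program of \cite{HW24}.

\begin{proof}
Subtract $X$ from both sides of the first inequality in \eqref{eq:jensen},
divide by $t$, and let $t\to0$. This gives $\mom{\ln}\leq P_{\ln}(X,\mom{z})$
for every tester. Lemmas~\ref{lem:sandwich} and~\ref{lem:tester} now yield
\eqref{eq:rel-var}.

Next we show that $D_{m,k}=D_r$, by checking (a) and (b) of
Lemma~\ref{lem:sandwich} with $f=r$. For (a), take $Z_s=\mom{z^s}$ and
$Y_j=\mom{u/(1+c_ju)}$. Then \eqref{eq:chain} is an instance of
\eqref{eq:hankel}, and \eqref{eq:res} is \eqref{eq:lift} for
\[
F(z)=\frac{1}{1+c_ju}
\begin{bmatrix}c_ju^2&-\sqrt{c_j}\,u\\-\sqrt{c_j}\,u&1\end{bmatrix}\geq0.
\]

For (b), multiply all operators on both sides by $X^{-1/2}$, so that $X=I$ and
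$\Omega=\omega$. The LMIs \eqref{eq:chain} form the midpoint system of
$\{0,2^{-k},\ldots,\frac12,1\}$. Lemma~\ref{lem:max} therefore gives
$Z_{2^{-k}}-I\leq U\coloneqq\omega^{2^{-k}}-I$, and \eqref{eq:res} implies
\[
\begin{bmatrix}I\\\sqrt{c_j}\,I\end{bmatrix}Y_j
\begin{bmatrix}I&\sqrt{c_j}\,I\end{bmatrix}
\leq\begin{bmatrix}U&0\\0&I\end{bmatrix}.
\]
Multiply on the left by
$(I+c_jU)^{-1}\begin{bmatrix}I&\sqrt{c_j}\,U\end{bmatrix}$ and on the right by
its adjoint. The result is $Y_j\leq U(I+c_jU)^{-1}$. Summing over $j$ with
weights $2^kw_j$ gives $\Theta\leq r(\omega)$, which is (b). Thus $D_{m,k}=D_r$
by Lemmas~\ref{lem:sandwich} and~\ref{lem:tester}.

It remains to compare numbers. By \eqref{eq:ratio} and Lemma~\ref{lem:scalar}
below, every strategy satisfies
\begin{equation}
\sum_x\left|\varphi_{\ln}(p_x,q_x)-\varphi_r(p_x,q_x)\right|
\leq(4+\kappa)e^{-L}\leq\varepsilon.
\label{eq:each}
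\end{equation}
Hence $|D_{\ln}-D_r|\leq\varepsilon$, which is \eqref{eq:err}.

Finally, by Lemma~\ref{lem:sandwich}, the spectral strategy of a feasible
triple has $1+\sum_x\varphi_g(p_x,q_x)\geq J$, with $g=\ln$ in the first
problem and $g=r$ in the second. Together with \eqref{eq:each}, this proves the
last two claims.
\end{proof}

\begin{lemma}
\label{lem:scalar}
Let $\kappa\geq1$ and $\varepsilon\in(0,1]$, and let $L,m,k$ be as in
\eqref{eq:mk}. If $0\leq p\leq\kappa q$, then
$|\varphi_{\ln}(p,q)-\varphi_r(p,q)|\leq(4p+q)e^{-L}$.
\end{lemma}

\begin{proof}
We first restrict the range of $z$. Each $g\in\{\ln,r\}$ is increasing and
vanishes at $1$. Moreover, $g(z)\leq2^ku\leq2(\sqrt z-1)$, by $u/(1+cu)\leq u$
and repeated use of $2(y-1)\leq y^2-1$. For $z>e^L\geq4\kappa^2$, it follows
that
\[
g(z)p-zq\leq(2\kappa\sqrt z-2\kappa-z)\,q\leq-q,
\]
and $-q$ is the value at $z=1$. For $z<e^{-L}$, moving $z$ up to $e^{-L}$ loses
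at most $qe^{-L}$. So restricting the supremum that defines $\varphi_g$ to
$|\ln z|\leq L$ lowers it by at most $qe^{-L}$.

It now suffices to show that $|r(z)-\ln z|\leq4e^{-L}$ for $|\ln z|\leq L$.
Since $|e^y-1|\leq2|y|$ for $|y|\leq1$, we have
$|u|\leq2L\,2^{-k}\leq2^{-m}\leq\frac12$ in this range. Write
\[
\frac{u}{1+cu}=u\sum_{i=0}^{2m-1}(-cu)^i+\frac{c^{2m}u^{2m+1}}{1+cu}.
\]
The first term is a polynomial in $c$ that the quadrature rule integrates
exactly. The second lies between $0$ and $2u^{2m+1}$ for all $c\in[0,1]$, and
hence so do its integral and its quadrature sum. By \eqref{eq:r} and
$m^2\geq2L$,
\[
|r(z)-\ln z|\leq2^{k+1}|u|^{2m+1}\leq4L\cdot4^{-m^2}\leq4Le^{-2L}\leq4e^{-L}.
\qedhere
\]
\end{proof}

\begin{remark}[Non-strict constraints]
In both semi-definite programs, $\tau>0$ and $\Omega>0$ may be relaxed to
$\tau\geq0$ and $\Omega\geq0$ without changing the value. To see this, mix a
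point of the relaxed program with the feasible point given by the moments of
any tester. An arbitrarily small weight on the latter restores strict
positivity, and $J$ is affine.
\end{remark}

\begin{remark}[The hypotheses are needed]
\label{rem:hyp}
If no admissible operator exists, then the optimizations over positive definite
inputs, here and in \cite{HW24}, are infeasible. In that case either no state
meets the energy bound, or $E$ is the least eigenvalue of $H$. In the second
case the permitted inputs are exactly those supported on the ground space. Both
propositions then apply once $A$ is replaced by that space.

Also, $D_{m,k}=D_r\leq1+2^k\sum_jw_j/c_j$ for all maps, whereas the measured
relative entropy can be arbitrarily large or infinite. So \eqref{eq:err}
requires a finite value, and $m,k$ must depend on the maps. By
\eqref{eq:kappa}, the value is infinite exactly when
$\supp\GN\not\subseteq\supp\GM$, which can be checked directly.
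\end{remark}

\section{Conclusion}
\label{sec:concl}

We have derived the variational formulas and semi-definite programs of
\cite{HW24} from two facts. The moments of every tester solve the midpoint
system, and the moments of a spectral tester form its largest solution. The
same argument covers states and channels, and it supplies explicit values of
$m$ and $k$ for approximating a finite measured relative entropy.

The identity $D_{m,k}=D_r$ shows that the approximate program computes exactly
the measured version of a classical function of $(p_x,q_x)$. A possible use of
this is to look for smaller programs by approximating $\varphi_{\ln}$ directly,
since this may demand less than a uniform approximation of the logarithm.

\end{document}
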